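# The Label Cost of Batch Active Learning under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case number of extra labels needed to turn a sequential active learner into a batch learner. Suppose there are $m$ hypotheses and the sequential policy uses $k$ labels. Without noise, $2k$ labels in $O(\log m)$ rounds suffice. With conditionally independent noisy labels, we show that repeatedly querying one simulated trajectory comes within $\epsilon$ of the sequential Bayes risk, for any loss in $[0,1]$, after $O(\epsilon^{-2}\log m)$ batches of size $k$. Our main result is that the factor $\log m$ is necessary, even with far more rounds. For every fixed rate of random label flips and $k^{12}\le m\le e^{ck}$, there is a classification problem that $k$ sequential labels solve, but on which every policy with at most $k/(\log m\,\log^5 k)$ rounds needs $\Omega(k\log m)$ labels. Random sampling already attains this bound. The hard pools have size exponential in $k$, and each example can be labeled once.

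## 1. Introduction

We consider pool-based active learning with noisy labels. An unknown hypothesis is drawn from a prior on $m$ candidates, and the learner pays to see the labels of examples that it chooses. A *sequential* policy sees each label before choosing the next example. A *batch* policy works in rounds and commits to all queries of a round at once. Batches save time when labels can be produced in parallel, and we ask how many extra labels this saving costs.

Azimi et al. (2012) proposed *simulation matching* as a way to keep that cost small. Their method runs a good sequential policy on labels sampled from the posterior and selects a batch resembling the simulated queries. Their aim was to retain the label efficiency of the sequential policy in fewer rounds. They supported the method with experiments and an approximation bound for its matching objective. This left open whether simulation inherits the accuracy of the sequential policy, and whether any batch method can inherit its label efficiency.

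Without noise, label efficiency can be preserved by a halving argument in the style of Littlestone (1988) and Hegedüs (1995), recalled in Section 2.1. Other guarantees for batch selection use submodularity (Chen & Krause, 2013; Esfandiari et al., 2021). Agarwal et al. (2019) and Ghuge et al. (2021) gave trade-offs between rounds and cost for stochastic covering, the latter including noiseless identification. For noisy labels, Gan et al. (2021) and Price and Zhou (2023) gave efficient algorithms that compete with optimal policies, with guarantees logarithmic in the number of hypotheses. These results do not decide whether a learner with unlimited computation must pay such a factor because it works in batches.

We show that it must, and that simulation matching pays no more.

- **Upper bound (Theorem 1).** Suppose labels are independent given the hypothesis and the loss lies in $[0,1]$. After $R$ batches of at most $k$ labels, simulation matching with one trajectory exceeds the Bayes risk of its $k$-label base policy by at most $29\sqrt{(\ln m)/R}$.
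- **Lower bound for classification (Theorem 2).** Fix any flip probability in $(0,1/2)$, and let $k^{12}\le m\le e^{ck}$. There is a pool of $2^k-1$ examples, each with one noisy label, on which $k$ sequential labels identify the target but $R$ rounds require
$$\Omega\Big(k\min\Big\{\ln m,\ \frac{k}{R\ln^5k}\Big\}\Big)$$
labels.
- **Optimality of the rate (Theorem 3).** For general bounded losses and label overheads up to $k^{1/3}$, the square-root rate in Theorem 1 is optimal, even if examples may be relabeled.

The lower bound holds for a surprisingly large number of rounds. There are only $\log_2m$ bits to learn, so one might expect a few rounds per bit to capture the benefit of adaptivity. Without noise this is true. With noise and $m=k^{12}$, a constant label overhead can require a number of rounds *exponential* in the number of bits.

## 2. Simulation Matching with One Trajectory

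### 2.1. Policies and Risk

The pool, the label set and the set of possible outputs are finite. A hypothesis $\theta$ is drawn from a known prior on at most $m$ candidates. Given $\theta$, the labels $Y_x$ of the examples are independent, with known laws $p_\theta(\cdot\mid x)$. Each example has one label, so relabeling is modeled by placing copies in the pool.

A policy queries examples and then returns an output $a$, such as a classifier. Its *risk* is $\mathbb E\,\ell(\theta,a)$ for a given loss $\ell$ with values in $[0,1]$. An *$R$-round policy* chooses at most $R$ batches, each depending only on the labels of earlier batches. Batch sizes may vary.

**The Noiseless Case.** Suppose labels are determined by $\theta$, and let $\pi$ be a sequential policy with $k$ labels. In each round, simulate the next $b=\lceil k/\log_2m\rceil$ steps of $\pi$, answering by majority vote of the consistent hypotheses. Query those examples. If every guess was right, $\pi$ advances $b$ steps or finishes. Otherwise at most $b-1$ labels are wasted and at least half of the consistent hypotheses are eliminated. This reproduces $\pi$ with at most $2k$ labels in $2\lceil\log_2m\rceil$ rounds.

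With noise, a constant fraction of the guesses may be wrong however well we know $\theta$. A simulated path then leaves the real path almost immediately, and a different analysis is needed.

### 2.2. Sequential Policy Simulation

When only one trajectory is simulated, the matching objective of Azimi et al. (2012) is minimized by that trajectory itself. Algorithm 1 uses this batch. It restarts the base policy in every round and supplies known labels at no cost.

**Algorithm 1** Simulation Matching with One Trajectory

**Require:** Sequential policy $\pi$ using at most $k$ labels, number of rounds $R$.

```
D ← ∅
for r = 1, ..., R do
    draw θ' from the posterior given D
    run π from its start, answering from D where possible
        and with labels sampled under θ' elsewhere
    B ← the examples outside D that this run requested
    query B and add the real labels to D
end for
return an output of minimum posterior expected loss
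```

**Theorem 1.** *In the model of Section 2.1, for every sequential policy $\pi$ using at most $k$ labels, Algorithm 1 uses $R$ rounds and at most $Rk$ labels, and its risk is at most*
$$\mathrm{risk}(\pi)+29\sqrt{\frac{\ln m}{R}}.$$

The proof follows the information accounting of Russo and Van Roy (2016). We show that if $\pi$ could still lower the risk by $\Delta$, then a simulated batch reveals $\Omega(\Delta^2)$ nats.

### 2.3. Decoupling the Queries from the Labels

View a deterministic policy as a decision tree with no repeated query on a path. Let $P_\theta(w)$ be the probability of reaching node $w$ under $\theta$. For a distribution $\nu$ on hypotheses, put $\bar P=\mathbb E_{\theta\sim\nu}P_\theta$. Let $S(w)$ be the set of queries made strictly above $w$. For a fixed set $S$, write $I_\nu(S)=I(\theta;Y_S)$ with $\theta\sim\nu$. We use the squared Hellinger distance
$$H^2(P,P')=\tfrac12\sum_{w\text{ leaf}}\big(\sqrt{P(w)}-\sqrt{P'(w)}\big)^2 .$$

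**Lemma 1.** $\ \mathbb E_{\theta\sim\nu}H^2(P_\theta,\bar P)\le400\,\mathbb E_{w\sim\bar P}\,I_\nu(S(w))$.

Using a random path as a nonadaptive strategy is familiar from stochastic probing with independent items (Gupta et al., 2017; Bradac et al., 2019). Here the labels are correlated through an arbitrary prior. Inequality (2) below is related to the Hellinger chain rules of Jayram (2009) and Foster et al. (2021).

*Proof.* Suppose we truncate a tree only at nodes where one of $P,P'$ is more than four times the other. At such a node,
$$P(w)+P'(w)\le5\big(\sqrt{P(w)}-\sqrt{P'(w)}\big)^2.$$
The leaves below $w$ contributed at most $(P(w)+P'(w))/2$ to $H^2$. Therefore
$$H^2(P,P')\le5H^2_{\rm trunc}(P,P').\tag{1}$$

Fix $\theta,\theta'$. Define
$$\alpha_x=\sum_y\sqrt{p_\theta(y\mid x)p_{\theta'}(y\mid x)},\qquad A(w)=\prod_{x\in S(w)}\alpha_x .$$
For an internal node $w$ with query $x_w$, put $d_{\theta\theta'}(w)=A(w)(1-\alpha_{x_w})$. We claim that in every decision tree
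$$H^2(P_\theta,P_{\theta'})\le20\sum_{w\text{ internal}}P_\theta(w)\,d_{\theta\theta'}(w).\tag{2}$$

To prove this, truncate at the first nodes where $P_{\theta'}>4P_\theta$, and let $G=\sqrt{P_\theta P_{\theta'}}$. The sum of $GA$ over the children of $w$ is $G(w)A(w)\alpha_{x_w}^2$. Telescoping in the truncated tree gives
$$H^2_{\rm trunc}\le1-\sum_{\text{leaves}}GA=\sum_{w\text{ internal}}G(w)A(w)(1-\alpha_{x_w}^2)\le4\sum_{w\text{ internal}}P_\theta(w)d_{\theta\theta'}(w).$$
The last step uses $G\le2P_\theta$ at internal nodes and $1-\alpha^2\le2(1-\alpha)$. Now (1) gives (2).

Next fix only $\theta$, and truncate the original tree at the first nodes where $P_\theta>4\bar P$. Apply (1), then convexity of $H^2$ in its second argument, then (2) in the truncated tree. Since $P_\theta\le4\bar P$ at the internal nodes of that tree,
$$H^2(P_\theta,\bar P)\le400\,\mathbb E_{\theta'\sim\nu}\sum_{w\text{ internal}}\bar P(w)d_{\theta\theta'}(w)=400\,\mathbb E_{\theta'\sim\nu}\mathbb E_{w\sim\bar P}[1-A(w)],$$
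where the sum has been extended to the original tree.

Finally, fix a leaf $w$. Let $f_\theta$ be the square root of the probability vector of $Y_{S(w)}$ under $\theta$, and let $\bar f$ be the square root of its mixture under $\nu$. Then $1-A(w)=\frac12\|f_\theta-f_{\theta'}\|^2$, and
$$\mathbb E_{\theta,\theta'}[1-A(w)]=\mathbb E\|f_\theta-\mathbb Ef_\theta\|^2\le\mathbb E\|f_\theta-\bar f\|^2\le I_\nu(S(w)),$$
because $2H^2\le\mathrm{KL}$. Averaging over $\theta$ completes the proof. $\square$

*Proof of Theorem 1.* Condition on the algorithm's history after $r$ rounds, and let $\nu$ be the posterior. Given $\theta$, the unseen labels remain independent with their original laws. Substituting the known labels into $\pi$ gives a decision tree on the unseen examples, and the next batch is $S(w)$ with $w\sim\bar P$.

Let $e_r$ be the conditional expected loss of the output that $\pi$ would give on the real labels. Let $b_r$ be the minimum posterior expected loss, and put $i_r=\mathbb E_{w\sim\bar P}I_\nu(S(w))$. One available output is the one at an independently simulated leaf. Using $\mathrm{TV}^2\le2H^2$ and Lemma 1, we obtain
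$$b_r\le e_r+\mathbb E_{\theta\sim\nu}\mathrm{TV}(P_\theta,\bar P)\le e_r+\sqrt{800\,i_r}.$$
If $\pi$ is randomized, apply this for each value of its coins and use Jensen's inequality.

We have $\mathbb Ee_r=\mathrm{risk}(\pi)$, and $\mathbb Eb_r$ is nonincreasing. The chain rule for mutual information gives $\sum_{r=0}^{R-1}\mathbb Ei_r\le\ln m$. Choosing $r$ with $\mathbb Ei_r\le(\ln m)/R$ proves the theorem. $\square$

## 3. Lower Bounds

If $\pi$ identifies the target with probability $0.9$, then Algorithm 1 does so with probability $0.8$ using $O(\ln m)$ rounds and $O(k\ln m)$ labels. We now show that many additional rounds need not reduce this label cost.

### 3.1. The Cost of Batching

**Theorem 2.** *Fix $\eta\in(0,1/2)$. There is $c=c(\eta)>0$ such that, for all sufficiently large $k$ and all $k^{12}\le m\le e^{ck}$, there are $m$ binary classifiers on a pool of $2^k-1$ examples with the following properties. The target is uniform among them, and each example has one label, flipped independently with probability $\eta$.*

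*(a) A sequential policy identifies the target from $k$ labels with probability at least $0.9$.*

*(b) Suppose an $R$-round policy uses at most*
$$n\le ck\min\Big\{\ln m,\ \frac{k}{R\ln^5k}\Big\}$$
*labels. The probability that its output agrees with the target on all but a $1/k$ fraction of the pool is at most $0.1$.*

*(c) The labels of $O_\eta(k\ln m)$ uniformly random examples identify the target with probability at least $0.9$.*

The proof is in Appendix A. Together with Theorem 1, it shows that the worst-case label overhead is $\Theta_\eta(\ln m)$ for these $m$ whenever
$$C_0\ln m\le R\le\frac{k}{\ln m\,\ln^5k},$$
where $C_0$ is an absolute constant. For example, when $\ln m\approx k^{1/3}$, a policy with $\sqrt k$ rounds can need $\Omega(k^{4/3})$ labels. Every noiseless problem with the same $k$ and $m$ needs only $2k$ labels and $O(k^{1/3})$ rounds.

The dependence on the excess risk in Theorem 1 is also optimal.

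**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $k$, all $m\ge k^{12}$ and all $1\le C\le\sqrt k$. There is a problem with binary labels, at most $m$ hypotheses and a loss in $[0,1]$, together with a $k$-label sequential policy $\pi$, such that every policy with at most $Ck$ labels and $ck/(C\ln k)$ rounds has risk at least*
$$\mathrm{risk}(\pi)+\frac1{10}\min\Big\{1,\sqrt{\frac{\ln m}{8C}}\Big\}.$$
*This remains true if examples may be relabeled with fresh noise.*

The proof is in Appendix B. For integers $C\le k^{1/3}$, Algorithm 1 with $R=C$ obeys these limits and matches the bound up to a constant.

### 3.2. Following Noisy Labels in a Tree

In both constructions the examples are the nodes of a binary tree,
$$V=\bigcup_{t=0}^{k-1}\{\pm1\}^t .$$
The sequential policy starts at the root. After seeing label $y$ at node $u$, it moves to the child $(u,y)$. Its final path $v\in\{\pm1\}^k$ thus records all of its evidence about the target. For Theorem 2, informative examples are placed below paths that correlate well with the target. A batch policy can collect just as much evidence, but it cannot make its path agree with that evidence.

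This mechanism has two antecedents. Martingales that move through a tree according to their own signs show that decoupling fails in the supremum norm (Garling, 1990). The approximate index function of Ben-David and Blais (2020) uses many weak observations to locate an informative address. Here the address also determines where the observations must be made.

For a path $v$, set $\sigma_v(u)=v_{|u|+1}$ if $u$ is a prefix of $v$, and $\sigma_v(u)=0$ otherwise. Order the queries within each round arbitrarily. In lower bounds we may assume that the policy is deterministic, by fixing its coins.

**Lemma 2.** *Suppose an $R$-round policy makes at most $n\le k^2$ queries $x_1,x_2,\ldots\in V$, possibly with repetitions. Let $\xi_1,\xi_2,\ldots$ be martingale differences with respect to the successive labels, with $|\xi_t|\le K$. With probability at least $1-4/k^2$,*
$$\Big|\sum_{t\le s,\ |x_t|\in D}\sigma_v(x_t)\xi_t\Big|\le4K\sqrt{Rn\ln k}\tag{3}$$
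*for all paths $v$, all intervals $D$ of depths and all times $s$.*

*Proof.* Condition on the start of a round with $n_r$ queries. If the vector of coefficients $\sigma_v(x_t)$ in this round is nonzero, it is determined by the deepest queried prefix of $v$ and the direction that $v$ takes there. Hence there are at most $2n_r$ nonzero vectors, and at most $k^2$ intervals.

For each vector and interval, the maximal form of Azuma's inequality bounds all partial sums within the round by $K\sqrt{12n_r\ln k}$, except with probability $2k^{-6}$. The total failure probability is at most $4nk^{-4}\le4/k^2$. Summing over rounds and using $\sum_r\sqrt{n_r}\le\sqrt{Rn}$ gives (3). $\square$

### 3.3. Reducing the Number of Hypotheses

We first build a prior $\mu$ with very large support and then sample $m$ classifiers from it. The learner knows the sample, so the comparison must hold for all policies at once.

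Fix a reference label distribution $q$ with full support on $\{\pm1\}$. For a transcript $T=((x_1,y_1),(x_2,y_2),\ldots)$ and a classifier $h$, define
$$L_h(T)=\prod_t\frac{p_h(y_t\mid x_t)}{q(y_t)},\qquad\Lambda=m^{1/4}.$$
Let $Q$ be the law of a policy's transcript when its labels are independent draws from $q$.

**Lemma 3.** *Let $m\ge k^{12}$, and let $f(h,a)\in[0,1]$, where $a$ ranges over at most $2^k$ outputs. Let $\hat\mu$ be the empirical distribution of $m$ independent samples from $\mu$. With probability $1-o(1)$ as $k\to\infty$, every policy making at most $k^2$ queries in $V$ satisfies*
$$\mathbb E_{\hat\mu}\big[f(h,a)\mathbf 1\{L_h(T)\le\Lambda\}\big]\ge\mathbb E_{\mu}\big[f(h,a)\mathbf 1\{L_h(T)\le\Lambda\}\big]-\frac1k .$$

*Proof.* Fix $T$ and $a$. The function $h\mapsto f(h,a)L_h(T)\mathbf 1\{L_h(T)\le\Lambda\}$ takes values in $[0,\Lambda]$. By Hoeffding's inequality, its empirical mean falls more than $1/k$ below its expectation with probability at most
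$$\exp\big(-2m/(k\Lambda)^2\big)\le e^{-2k^4}.$$
There are $e^{O(k^3)}$ pairs $(T,a)$, so with probability $1-o(1)$ this happens for none of them. For any policy, average the resulting inequalities over $T\sim Q$, with $a$ equal to its output on $T$. $\square$

## 4. Scalability

A round of Algorithm 1 requires one posterior sample and one run of the base policy. No matching problem has to be solved. The guarantee does not depend on the pool size or the noise level, and the proof allows $\ln m$ to be replaced by the entropy of the prior. It does assume a correct model, exact posterior sampling and a Bayes-optimal final output.

The lower bounds place no limit on computation, but their pools are exponential in $k$ and their hypothesis classes are chosen at random. Theorem 2 uses the fact that each example has one label. Theorem 3 allows relabeling, but it uses a specially designed loss and a noise rate approaching $1/2$.

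## 5. Conclusions

Simulation matching approaches the risk of any sequential policy in the model of Section 2.1. In the ranges given by Theorems 2 and 3, one trajectory per round already achieves the optimal worst-case label overhead. That overhead is constant without noise and logarithmic in the number of hypotheses under any fixed rate of label flips. It remains open whether constant overhead is possible with a number of rounds polylogarithmic in both the number of hypotheses and the size of the pool.

## A. Proof of Theorem 2

**Parameters.** Put
$$\gamma=1-2\eta,\qquad K=1/\eta,\qquad\beta=10^4K,\qquad J=\lceil\log_2\ln m\rceil+1 .$$
The constant $c$ will be sufficiently small in terms of $\eta$. In particular, $J\le\log_2k$.

Divide the steps $1,\ldots,k$ into consecutive blocks $B_1,\ldots,B_J$. For $j<J$, block $j$ has length $k_j=\lfloor k/(4j^2)\rfloor$. The last block takes the remaining $k_J\ge k/2$ steps. For large $k$, every block has $k_j\ge k/(8j^2)\ge k/(17\ln^2k)$. Define
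$$\rho_j=\frac{2^{j-1}\beta}{\gamma^2k},\qquad I_j=\gamma^2\rho_jk_j\ge\frac{\beta\,2^{j-1}}{8j^2}.$$
Then
$$I_j\ge\frac\beta{18},\qquad\sum_j\frac1{I_j}\le\frac{96}\beta,\qquad I_J\ge\frac\beta2\ln m,\qquad\rho_J\le\frac{2\beta c}{\gamma^2}\le\frac\gamma{8K^2}.\tag{4}$$

**The Prior.** For a classifier $h:V\to\{\pm1\}$, let $b(u)=\mathbf 1\{h(u)=+1\}$. A path $v$ *passes test $j$* if
$$Z_j(v):=\sum_{t\in B_j}v_t\big(b(v_{<t})-\rho_j\big)\ge\gamma\rho_jk_j .$$
A node $u$ has *level* $j$ if $|u|+1\in B_j$. It is *open* if the paths through it pass tests $1,\ldots,j-1$. Whether $u$ is open depends only on $u$ and the values of $h$ at its strict ancestors.

Set $\rho(u)=\rho_j$ if $u$ is an open node of level $j$, and $\rho(u)=\rho_1$ otherwise. The prior $\mu$ generates $h$ from the root downward, setting $b(u)=1$ with probability $\rho(u)$. Our class consists of $m$ independent samples from $\mu$.

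**The Sequential Policy.** Follow the labels as in Section 3.2. Output a classifier in the class for which the resulting path passes all $J$ tests, if there is one.

Suppose the path has passed the first $j-1$ tests for the target. Averaged over the random target, the terms of $Z_j$ are then independent. Each has mean $2\gamma\rho_j(1-\rho_j)\ge\frac32\gamma\rho_j$ and variance at most $\rho_j$. By Chebyshev's inequality, test $j$ fails with probability at most $4/I_j$. By (4), the target fails some test with probability at most $384/\beta<0.02$.

Every other sampled classifier is independent of the path. If it passes the first $J-1$ tests, its $Z_J$ is a sum of independent centered terms bounded by $1$, with total variance at most $\rho_Jk_J$. By Bernstein's inequality, it passes test $J$ with probability at most $e^{-I_J/3}\le m^{-2}$.

The failure probability averaged over classes is therefore at most $0.03$. By Markov's inequality, the sampled class satisfies (a) with probability at least $0.7$.

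**An Approximate Posterior.** Fix a policy obeying the limits in (b), and let $\mathbb P$ be the joint law of $h\sim\mu$ and its transcript. Take $q$ to be the label law at a negative example, so that $q(+1)=\eta$. Define
$$\xi(y)=\frac{q(-y)}{q(y)}-1,\qquad\xi_t=\xi(y_t).$$
Then $0<1+\xi\le K$, $\ |\xi|\le K$, $\ \mathbb E_q\xi=0$ and $\mathbb E_q\xi^2\le K$. For the transcript $T_t$ of the first $t$ queries, put
$$L_t=L_h(T_t)=\prod_{s\le t}\big(1+b(x_s)\xi_s\big),\qquad W_t=\prod_{s\le t}\big(1+\rho(x_s)\xi_s\big).$$

No node is queried twice, so $\mu_{T_t}(h):=\mu(h)L_t/W_t$ is a probability distribution. Indeed, it generates $h$ from the root downward just as $\mu$ does, except that at a queried node the probability $\rho=\rho(x_s)$ is replaced by
$$\rho'=\frac{\rho(1+\xi_s)}{1+\rho\xi_s}.$$
Since $\rho\le1/2$, we have
$$\rho'\le2K\rho,\qquad|\rho'-\rho-\rho\xi_s|\le2K^2\rho^2.\tag{5}$$
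By construction,
$$\mathbb P(h,T_t)=Q(T_t)\,\mu_{T_t}(h)\,W_t.\tag{6}$$

**Open Nodes Are Hard to Find.** Call $T_t$ *good* if (3) holds for all $s\le t$. By Lemma 2, the $Q$-probability that some prefix is not good is at most $4/k^2$. Since $Rn\le ck^2/\ln^5k$, the right side of (3) is at most $4K\sqrt c\,k/\ln^2k$. For small $c$ this is at most $\gamma k_j/4$ for every $j$.

Fix a good transcript $T$ and a path $v$. Under $\mu_T$, condition on the values along $v$ in the first $j-1$ levels, and suppose those tests are passed. The values along $v$ in level $j$ are then independent. By (3), (4) and (5),
$$\mathbb EZ_j(v)\le\frac{\gamma\rho_jk_j}4+2K^2\rho_j^2k_j\le\frac{\gamma\rho_jk_j}2,\qquad\operatorname{Var}Z_j(v)\le2K\rho_jk_j .$$
Test $j$ is thus passed with conditional probability at most $8K/I_j\le1/4$. Consequently, a node of level $j$ is open with probability at most $4^{-(j-1)}$. As $\rho_j=2^{j-1}\rho_1$, every node $u$ not queried in $T$ satisfies
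$$\mathbb E_{\mu_T}b(u)=\mathbb E_{\mu_T}\rho(u)\le2\rho_1,\qquad\mathbb E_{\mu_T}[\rho(u)b(u)]=\mathbb E_{\mu_T}\rho(u)^2\le2\rho_1^2.\tag{7}$$

**Returning to the True Distribution.** Let $\tau$ be the first time at which $T_t$ is not good or $W_t>100$. If there is no such time, let $\tau$ be the final time. When $t\le\tau$, the transcript $T_{t-1}$ is good and $W_{t-1}\le100$. This transcript also determines the new query $x_t$. Hence (6) and (7) give
$$\mathbb E\sum_{t\le\tau}b(x_t)\le200n\rho_1,\qquad\mathbb E\sum_{t\le\tau}\rho(x_t)b(x_t)\le200n\rho_1^2,\tag{8}$$
with expectations now taken under $\mathbb P$. We bound three events.

First, $\mathbb E[\xi_t\mid h,T_{t-1}]=b(x_t)\mathbb E_q\xi^2$. Summing the increments of $W$ and using (8),
$$\mathbb EW_\tau\le1+100K\cdot200n\rho_1^2\le2,$$
because $n\rho_1^2\le c^2\beta^2/\gamma^4$ and $c$ is small. Thus $\mathbb P(W_\tau>100)\le0.02$.

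Second, sum (6) over the transcripts that first cease to be good at their last step. This shows that the probability that $T_\tau$ is not good while $W_\tau\le100$ is at most $400/k^2$.

Third, $n\rho_1\le c\beta\gamma^{-2}\ln m$. By (8) and Markov's inequality, for small $c$,
$$\mathbb P\Big(\sum_{t\le\tau}b(x_t)>\frac{\ln m}{4\ln K}\Big)\le0.02 .$$

Outside these three events, $\tau$ is the final time and $L_h(T)\le K^{\sum_tb(x_t)}\le\Lambda$. Every policy obeying the limits in (b) therefore satisfies
$$\mathbb P\big(L_h(T)>\Lambda\big)\le0.04+400/k^2.\tag{9}$$

**The Finite Class.** Apply Lemma 3 with $f=1$, ignoring the output. With probability $1-o(1)$ over the class, (9) holds under the uniform prior on the class for all these policies, with an additional error of $1/k$.

If a policy names the index $i(T)$, the probability that it is correct and $L_h(T)\le\Lambda$ is
$$\sum_T\frac{Q(T)}m\,L_{h_{i(T)}}(T)\,\mathbf 1\{L_{h_{i(T)}}(T)\le\Lambda\}\le\frac\Lambda m .$$
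It thus identifies the target with probability at most $0.04+o(1)<0.1$.

It remains to relate accuracy to identification. Generate two independent classifiers from $\mu$, one node at a time in order of depth. At each node they disagree with conditional probability at least $\rho_1$. By Azuma's inequality, they disagree on less than a $\rho_1/2$ fraction of $V$ with probability at most $\exp(-\rho_1^2|V|/8)$. Since $|V|=2^k-1$ and $m\le e^{ck}$, with probability $1-o(1)$ every pair in the class disagrees on at least that fraction. As $\rho_1/2>2/k$, an output within $1/k$ of the target identifies it. This proves (b).

For (c), label $N$ uniformly random examples and maximize the likelihood. A fixed wrong classifier that disagrees with the target on $d$ of them is at least as likely as the target with probability at most $(2\sqrt{\eta(1-\eta)})^d$. By the separation just proved, the average of this bound over the sample is $\exp(-\Omega_\eta(N/k))$. A union bound shows that $N=O_\eta(k\ln m)$ suffices.

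All the required properties of the class hold together with probability at least $0.7-o(1)$, so such a class exists. $\square$

## B. Proof of Theorem 3

Put $\epsilon=\min\{1,\sqrt{\ln m/(8C)}\}$ and $\gamma=\epsilon/\sqrt k$. The assumptions give $\epsilon\ge k^{-1/4}$. Let $\mu$ be uniform on all $h:V\to\{\pm1\}$. Each query at $u$ returns an independent sign with mean $\gamma h(u)$. The output is a path $v$, with loss
$$\ell(h,v)=\frac{1-\sin(Z/\sqrt k)}2,\qquad Z=\sum_{t=1}^kv_t\,h(v_{<t}).$$

If the terms of $Z$ are independent signs with means $z_t$, then
$$\mathbb Ee^{iZ/\sqrt k}=\prod_{t=1}^k\big(\cos(k^{-1/2})+iz_t\sin(k^{-1/2})\big).\tag{10}$$
This number has modulus in $[1/2,1]$ and argument $k^{-1/2}\sum_tz_t+O(k^{-1/2})$.

For the sequential policy that follows the labels, the terms are independent with mean $\gamma$, for every $h$. The argument in (10) is then $\epsilon(1+o(1))$. For large $k$, its risk is at most $1/2-\epsilon/5$ under any prior.

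Now consider an $R$-round policy with at most $n=Ck$ labels, under $\mu$. The posterior is a product over nodes. A label $y$ changes the posterior mean $z$ at its node to $(z+\gamma y)/(1+\gamma zy)$. These changes are martingale differences bounded by $2\gamma$. By Lemma 2, except with probability $4/k^2$, the posterior means of the terms of $Z$ satisfy
$$k^{-1/2}\Big|\sum_tz_t\Big|\le8\epsilon\sqrt{\frac{RC\ln k}k}\le\frac\epsilon{10}$$
for every path, provided $c$ is small. By (10), the risk under $\mu$ is at least $1/2-\epsilon/20-O(k^{-1/2})$.

Take $q$ uniform. Under the true distribution,
$$\mathbb EL_h(T)\le(1+\gamma^2)^n\le e^{C\epsilon^2}\le m^{1/8}.$$
Hence $L_h(T)>\Lambda$ with probability at most $m^{-1/8}$. Lemma 3 with $f=\ell$ now gives a prior on at most $m$ classifiers under which every such policy has risk at least
$$\frac12-\frac\epsilon{20}-O(k^{-1/2})-m^{-1/8}-\frac1k\ge\frac12-\frac\epsilon{10}.$$
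The gap from the sequential policy is at least $\epsilon/10$. $\square$

## References

Agarwal, A., Assadi, S., and Khanna, S. Stochastic submodular cover with limited adaptivity. *SODA*, 2019.

Azimi, J., Fern, A., Fern, X. Z., Borradaile, G., and Heeringa, B. Batch active learning via coordinated matching. *ICML*, 2012.

Ben-David, S. and Blais, E. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.

Bradac, D., Singla, S., and Zuzic, G. (Near) optimal adaptivity gaps for stochastic multi-value probing. *APPROX/RANDOM*, 2019.

Chen, Y. and Krause, A. Near-optimal batch mode active learning and adaptive submodular optimization. *ICML*, 2013.

Esfandiari, H., Karbasi, A., and Mirrokni, V. Adaptivity in adaptive submodularity. *COLT*, 2021.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

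Gan, K., Jia, S., and Li, A. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021.

Garling, D. J. H. Random martingale transform inequalities. In *Probability in Banach Spaces 6*, 1990.

Ghuge, R., Gupta, A., and Nagarajan, V. The power of adaptivity for stochastic submodular cover. *ICML*, 2021.

Gupta, A., Nagarajan, V., and Singla, S. Adaptivity gaps for stochastic probing: submodular and XOS functions. *SODA*, 2017.

Hegedüs, T. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

Jayram, T. S. Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX/RANDOM*, 2009.

Littlestone, N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

Price, E. and Zhou, Y. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.

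Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.
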